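# Inferring Canonical Reductions for Hypersafety Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the alignment of a product of recursive programs can be inferred from a candidate proof. Cheng and Farzan let the user specify an alignment as a *canonical reduction*, a term built from concatenation, nested concatenation, and lockstep with integer speeds. We consider these terms in their basic form (left-aligned, with every call scheduled). Given $n$ components as well-matched visibly pushdown grammars and a proof as a deterministic visibly pushdown automaton, we ask whether the proof covers some canonical reduction. The problem is NP-complete for $n=2$, decidable for $n=3$, and undecidable for every $n\ge4$, already for linear recursion and finite-state proofs. We then show that one addition to the language removes the difficulty. If a speed may also be *infinite*, the problem is solvable in polynomial time for every fixed $n$. In particular, whenever some canonical reduction is covered, a covered product in the extended language can be computed in polynomial time.

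## 1 Introduction

A hypersafety property constrains several runs of a program at once [9]. It can be checked as an ordinary safety property of a *product program* that executes disjoint copies of the code [2, 3]. Whether the product has a simple proof depends on how the copies are aligned. For recursive programs, the alignment must also let all copies share one stack.

Cheng and Farzan [7] construct such products and give a small language for requesting them. Consider their running example, a procedure `div` that divides by repeated subtraction. To relate `div(2x,d)` to `div(x,d)`, the user asks for $\mathsf{LS}_{(2,1)}(1,2)$, a lockstep that pairs two calls of the first copy with one call of the second. To relate `div(x,d)` and `div(y,d)` to `div(x+y,d)`, the user nests one of the first two copies inside the other and runs the result in lockstep with the third: $\mathsf{LS}_{(1,1)}(3,\,1\oplus2)$. These *canonical reductions* suffice for nearly all the benchmarks of [7], where they are chosen by hand.

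Suppose that a verifier already holds a candidate proof, for instance the Hoare triples over assertions collected during refinement. *Can it decide whether some canonical reduction is covered by that proof?* There are finitely many terms up to the choice of speeds, so it only has to fill in a few integers. To our knowledge, this question has not been studied. We answer it for every number of components.

| Components | Finite speeds, as in [7] | Speed $\omega$ allowed |
|---|---|---|
| $n=2$ | NP-complete | polynomial time |
| $n=3$ | decidable | polynomial time |
| any fixed $n\ge4$ | undecidable | polynomial time |

The left column reflects the arithmetic of nested locksteps. With three components, an outer lockstep cuts the periodic schedule of an inner one at regular intervals. The pattern of cuts is an orbit of an interval exchange, which a variant of Euclid's algorithm can analyze (Section 3). With four components, two such patterns run side by side. A finite automaton can compare their continued fractions well enough to check Diophantine equations (Section 4).

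The right column is the constructive result (Section 5). An argument with speed $\omega$ keeps its turn until its current descent ends. We show that in a covered term, all speeds above some polynomial threshold can be replaced by $\omega$. Thus huge speeds are sometimes forced by the language of [7], but they are never needed once $\omega$ is available.

All proofs are in Appendix A.

## 2 Background

### 2.1 Programs and Proofs

A visibly pushdown alphabet [1] is partitioned into calls $c$, returns $r$, and internals $\iota$. A *well-matched* word has the form $\epsilon$, $\iota w$, or $cwrv$, with $w,v$ well-matched. Its *depth* is the largest excess of calls over returns in a prefix. A *well-matched visibly pushdown grammar* (VPG) has productions $X\to\epsilon$, $X\to\iota Y$, and $X\to cYrZ$. The *components* $P_1,\dots,P_n$ are languages of syntactic runs, given by VPGs over disjoint alphabets.

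A *proof* $\Pi$ is a complete deterministic visibly pushdown automaton over the union of the alphabets. Its states stand for assertions and its transitions for valid Hoare triples [13], so the runs it accepts meet the specification. We write $K$ for the total size of the components and $\Pi$.

The effect of a well-matched word on the state of $\Pi$ does not depend on the stack. A triple $(X,q,q')$ is *realized* if the nonterminal $X$ derives a word leading from $q$ to $q'$. It is *bad* if $X$ is a start symbol, $q$ is initial, and $q'$ is rejecting. A grammar's language is contained in $L(\Pi)$ exactly when no bad triple is realized.

### 2.2 Canonical Reductions

*Concatenation* is $x;y=xy$. *Nested concatenation* is defined by
$$\epsilon\oplus y=y,\qquad \iota w\oplus y=\iota(w\oplus y),\qquad cwrv\oplus y=c(w\oplus y)rv.$$
Put $\mathrm{hd}(cwrv)=cwr$, $\mathrm{tl}(cwrv)=v$, and $\mathrm{hd}(\epsilon)=\mathrm{tl}(\epsilon)=\epsilon$. These functions act on tuples componentwise.

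**Definition 2.1 (Lockstep).** Let $s=(s_1,\dots,s_m)$ be positive integer *speeds*, with $m\ge2$. For well-matched words $x=(x_1,\dots,x_m)$, define $\mathsf{LS}_s(x)=\mathsf{LS}_s^{0}(x)$, where $\mathsf{LS}_s^t(x)$ is given by the first applicable rule.

- **(L1)** If at most one $x_j$ is nonempty, it is $x_1\cdots x_m$.
- **(L2)** For the least $j$ with $x_j=\iota w$, it is $\iota\,\mathsf{LS}_s^t(x[j\mapsto w])$.
- **(L3)** For the least $j$ with $x_j=cwrv$ and $t_j>0$, it is $c\,\mathsf{LS}_s^{t'}(x[j\mapsto w])\,rv$, where $t'=t[j\mapsto t_j-1]$.
- **(L4)** Otherwise it is $\mathsf{LS}_s^{s}(\mathrm{hd}\,x)\;\mathsf{LS}_s^{0}(\mathrm{tl}\,x)$.

Rule (L4) opens a round, and $t_j$ counts the calls left in the turn of argument $j$. This is the lockstep computed by Algorithm 3 of the extended version of [7]. We follow that algorithm because the inference rules displayed in Section 6.1 of that paper omit some letters.

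Each operator returns a well-matched interleaving of its arguments, and empty arguments can be dropped. A *term* $T$ is a tree of these operators in which each of $1,\dots,n$ labels exactly one leaf. It defines the *canonical reduction*
$$T(P)=\{T(x_1,\dots,x_n):x_i\in P_i\}.$$
The *shape* of $T$ is obtained by erasing its speeds. For each $n$ there are finitely many shapes, each with at most $2n-2$ speeds.

**Definition 2.2 (Inference).** A term $T$ is *covered* if $T(P)\subseteq L(\Pi)$. The problem $\mathrm{INFER}_n$ asks, given $P_1,\dots,P_n$ and $\Pi$, whether some term is covered.

A covered term establishes the hypersafety property, since $T(P)$ contains an interleaving of every tuple of runs and the components have disjoint memories.

### 2.3 Grammars for Reductions

We use a variant of the direct constructions of [7]. For $P\oplus P'$, make a copy $\bar X$ of each nonterminal of $P$, and start from the copied start symbols. The productions $X\to\iota Y$, $X\to cYrZ$, and $X\to\epsilon$ give $\bar X\to\iota\bar Y$, $\bar X\to c\bar YrZ$, and $\bar X\to S'$, for each start symbol $S'$ of $P'$. For $P;P'$, use $\bar X\to cYr\bar Z$ in the second case.

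For lockstep, add a nonterminal $E\to\epsilon$ to each argument grammar. An *item* is a nonterminal or a string $\epsilon$, $\iota Y$, or $cYrZ$. Put $\mathrm{hd}(cYrZ)=cYrE$ and $\mathrm{tl}(cYrZ)=Z$. For each tuple $\gamma$ of items, one per argument, there is a nonterminal $[\gamma;t]$. The start symbols have start symbols in $\gamma$ and $t=0$.

If some $\gamma_j$ is a nonterminal, take the least such $j$ and add $[\gamma;t]\to[\gamma[j\mapsto\beta];t]$ for each production $\gamma_j\to\beta$. Otherwise the items determine which of (L1)–(L4) applies, and the right-hand side is, respectively,
$$\gamma_1\cdots\gamma_m,\qquad \iota[\gamma[j\mapsto Y];t],\qquad c[\gamma[j\mapsto Y];t']rZ,\qquad [\mathrm{hd}\,\gamma;s][\mathrm{tl}\,\gamma;0].$$

**Lemma 2.3.** *For each fixed $n$ there is a polynomial $\pi$ with the following property. If the speeds of $T$ are at most $B$, then coverage of $T$ is decidable in time $\pi(K+B)$. If $T$ is not covered, then $\Pi$ rejects a word of $T(P)$ of depth at most $\pi(K+B)$.*

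## 3 Inference for Two and Three Components

### 3.1 Schedules as Clocks

We first remove the speeds from the grammar. The *schedule* of $s$ is the infinite word
$$\sigma=(\#\,1^{s_1}\cdots m^{s_m})^\omega.$$
A position $p$ in $\sigma$ represents the vector $t$ that counts the digits from $p$ to the next $\#$. The productions for (L3) and (L4) become
$$[\gamma;p]\to\begin{cases}[\mathrm{hd}\,\gamma;p+1]\,[\mathrm{tl}\,\gamma;p]&\sigma_p=\#,\\ c\,[\gamma[j\mapsto Y];p+1]\,rZ&\sigma_p=j,\ \gamma_j=cYrZ,\\ [\gamma;p+1]&\sigma_p=j,\ \gamma_j=\epsilon.\end{cases}\tag{1}$$
The last case is harmless, because an empty argument stays empty and its counter is irrelevant. The grammar now consults only the current letter of $\sigma$.

**Definition 3.1 (Clocked Grammar).** A *clocked grammar* $G$ over $\Delta$ has finitely many nonterminals and a finite set of productions for each $\delta\in\Delta$. Right-hand sides are well-matched when nonterminals are read as internals, and nonterminals in them may be *marked*. A *clock* $\kappa\in\Delta^\omega$ gives a grammar $G(\kappa)$ with a copy of each nonterminal at every position $p\ge0$. Position $p$ uses the productions for $\kappa_p$, with marked nonterminals at $p+1$ and unmarked ones at $p$. Derivations start at position $0$.

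For a set $v$ of triples, let $f_\delta(v)$ be the set of triples realized by the productions for $\delta$ when marked nonterminals are assumed to realize $v$. For a word $u=u_0\cdots u_{k-1}$, put $f_u=f_{u_0}\circ\cdots\circ f_{u_{k-1}}$.

**Lemma 3.2.** *$\Pi$ rejects a word of $G(\kappa)$ if and only if $f_u(\emptyset)$ contains a bad triple for some prefix $u$ of $\kappa$. For $\kappa=u^\omega$, this holds if and only if the least fixed point of $f_u$ contains a bad triple.*

The maps $f_u$ form a finite monoid, so a single lockstep has only finitely many essentially different speeds.

**Theorem 3.3.** *$\mathrm{INFER}_2$ is NP-complete.*

### 3.2 Nested Locksteps

With three components, a lockstep with speeds $(a,b)$ can be an argument, with speed $k$, of another lockstep. Take the word $(1^a2^b\bullet)^\omega$ and insert a bar $|$ immediately before digits number $0,k,2k,\dots$. The result is $u_{a,b,k}^\omega$, where the *ruled word* $u_{a,b,k}$ has $\mathrm{lcm}(a+b,k)$ digits and ends in $\bullet$. For example,
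$$u_{2,1,2}=|\,1\,1\,|\,2\bullet1\,|\,1\,2\bullet.$$

**Lemma 3.4.** *Given three components, a proof, and a shape with two locksteps, one can compute finitely many pairs $(h,F)$, where $h$ is a morphism into a finite monoid and $F$ is a subset of that monoid. Some term of this shape is covered if and only if $h(u_{a,b,k})\in F$ for one of the pairs and some $a,b,k\ge1$.*

The speeds now interact through their divisors, so we cannot bound them one at a time. We use interval exchanges instead.

An *exchange* is a finite set of names with a *top* order, a *bottom* order, and positive integer lengths $\lambda_i$. Lay the points $(i,x)$, $0\le x<\lambda_i$, on an initial segment of $\mathbb N$ in each of the two orders. The exchange maps the top position of each point to its bottom position.

Fix a congruence of finite index on $(\mathbb N,+)$, with classes $[x]$. The *type* of the top position of $(i,x)$ consists of $i$, the offset classes $[x]$ and $[\lambda_i-1-x]$, and the classes of all lengths. The *itinerary* lists the types along the cycle through $0$, starting at $0$.

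**Lemma 3.5.** *Given the two orders and a map $\eta$ from types to a finite monoid, the set of values $\eta(\text{itinerary})$, taken over all positive lengths, is computable.*

The proof is Rauzy induction [19], carried out on labels while the lengths remain unspecified. The separators of $u_{a,b,k}$ follow the itinerary of an exchange with lengths $a,b,k$, which yields the following.

**Proposition 3.6.** *Given $h$ and $F$, it is decidable whether $h(u_{a,b,k})\in F$ for some $a,b,k\ge1$.*

**Theorem 3.7.** *$\mathrm{INFER}_3$ is decidable.*

## 4 Undecidability for Four Components

For $0\le\alpha<1$, the *mechanical word* $\mu_\alpha$ is given by
$$\mu_\alpha(j)=\lfloor j\alpha\rfloor-\lfloor(j-1)\alpha\rfloor\qquad(j\ge1).$$
If $(1^a2)^\omega$ is cut into blocks of length $k\le a$, then block $j$ contains a $2$ exactly when $\mu_{k/(a+1)}(j)=1$. Consequently, a term
$$\mathsf{LS}_{(k,k')}\big(\mathsf{LS}_{(a,1)}(1,2),\ \mathsf{LS}_{(a',1)}(3,4)\big)\tag{2}$$
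presents two mechanical words to the proof, one pair of letters per round. We write $\mu_\alpha\otimes\mu_{\alpha'}$ for this word of pairs.

We encode arithmetic in the two slopes. A *system* is a conjunction of atoms $x=1$, $x=y$, $x+y=z$ (with $x,y$ distinct variables), and $x\mid y$, with two designated variables $N$ and $\hat N$. It is *solvable* if it has a solution in positive integers with $N\ge3$ and $\hat N=N(N+1)$.

**Lemma 4.1.** *Solvability of systems is undecidable.*

**Proposition 4.2.** *From a system one can compute a monadic second-order (MSO) sentence $\varphi$ such that:*

1. *if $\mu_\alpha\otimes\mu_{\alpha'}\models\varphi$ for some $\alpha,\alpha'\in(0,1)$, then the system is solvable;*
2. *if the system is solvable, then $\mu_\alpha\otimes\mu_{\alpha'}\models\varphi$ for some rational $\alpha,\alpha'\in(0,1/2)$.*

The sentence locates the first few continued-fraction denominators $q_i$ and $q_i'$ of the slopes, and stores the unknowns in the differences $q_i'-q_i$. It can check addition and divisibility on these differences. The first two levels supply the single product $N(N+1)$.

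**Theorem 4.3.** *$\mathrm{INFER}_n$ is undecidable for every $n\ge4$. This holds for finite-state proofs and the fixed components $P_i=\{\iota_ic_i^hr_i^h:h\ge1\}$ for $i\le4$, with $P_i=\{\epsilon\}$ for $i>4$.*

By Lemma 2.3, no computable function of $K$ bounds the speeds needed for four components. The automata in this reduction are also genuine proofs.

**Proposition 4.4.** *In the instances constructed for Theorem 4.3, the letters can be interpreted as increments of component-local counters so that $\Pi$ consists of exactly the valid Hoare triples over a finite set of Presburger assertions. The specification they refer to is true.*

## 5 Reductions with Infinite Speeds

Allow speeds in $\{1,2,\dots\}\cup\{\omega\}$, and put $\omega-1=\omega$ in (L3). We call the resulting terms *extended*. For example, $\mathsf{LS}_{(2,\omega)}$ lets the first argument make two nested calls, places the whole descent of the second argument inside them, and then resumes the first.

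Extended terms still select one interleaving of each tuple of runs, so they are sound. Section 2.3 applies to them without change. Lemma 2.3 also holds for them, with $B$ bounding only the *finite* speeds.

The key observation is that a shallow run cannot distinguish large speeds from each other.

**Lemma 5.1.** *Let $T,T'$ be extended terms of the same shape, in which corresponding speeds are either equal or both at least $D$. If $T'(x)$ has depth at most $D$, then $T(x)=T'(x)$.*

Write $T^{B}$ for $T$ with every speed above $B$ replaced by $\omega$.

**Theorem 5.2 (Cutoff).** *For each fixed $n$ there is a polynomial $\pi^*$ such that, if an extended term $T$ is covered, then $T^B$ is covered for some $B\le\pi^*(K)$. Hence one can decide in polynomial time whether some extended term is covered, and compute one if so.*

A negative answer rules out every canonical reduction of [7] in the basic form. A positive answer supplies a covered single-stack product, which is all a verifier needs. By Theorem 4.3, for $n\ge4$ it is undecidable whether a covered product could also be written without $\omega$.

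## 6 Discussion and Limitations

**The proof is fixed.** We decide whether a given proof suffices. Finding assertions for infinite-state programs is a separate problem.

**Complexity.** The degree of the polynomial in Theorem 5.2 grows with $n$, and the bound uses the determinism of $\Pi$. We have not determined the exact complexity of $\mathrm{INFER}_3$ or implemented the algorithms.

**Customizations.** Cheng and Farzan also allow right alignment and the scheduling of selected calls only. Our theorems do not address these variants.

## 7 Related Work

Canonical reductions and their grammars are due to Cheng and Farzan [7]. They note that their reductions can be enumerated, and rely on user annotations in practice.

**Searching for Alignments.** The closest work is by Farzan and Vandikas [11], who introduced the check that a proof covers *some* reduction from an infinite family. They decide it for non-recursive programs using tree automata. Their reductions may choose a new order after every prefix, whereas a speed is chosen once and reused in every round. Shemer et al. [21] infer semantic alignments over a fixed set of predicates, and [8, 12] infer alignments for loops that run at different rates. Enea, Farzan, and Klumpp [10] study whether a user-specified reduction is sound, which is automatic in our setting.

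**Automata and Rotations.** Berthé, Karimov, and Vahanwala [5] decide whether an automaton accepts some Sturmian word, by studying the action of substitutions on finite monoids. Lemma 3.5 applies the same principle to finite interval exchanges whose labels depend on offsets. Products of *fixed*, effectively presented Sturmian words are treated in [4], whereas Proposition 4.2 quantifies over the slopes. First-order results on Sturmian words and pairs of rotations [14, 15] use addition, which our automata lack.

**Arithmetic.** Existential arithmetic with addition and divisibility is decidable [16]. Lemma 4.1 combines Robinson's use of $\mathrm{lcm}(x,x+1)$ [20] with a standard congruence argument, and we claim no novelty for it. The lower bound in Theorem 3.3 adapts the prime encoding of Stockmeyer and Meyer [22].

## A Proofs

### A.1 Grammars

**Proof of Lemma 2.3 (including extended terms).** The productions mirror the definitions of the operators. By induction, $[\gamma;t]$ generates exactly the words $\mathsf{LS}^t_s(x)$ with each $x_j$ derived from $\gamma_j$.

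To restore VPG form, consider a production for (L4). Its first factor has a single production, which comes from (L3) and ends in $rE$. Substitute it and delete $E$. Then eliminate unit productions.

Each counter takes at most $B+2$ values. For fixed $n$, the final grammar and its realized triples are therefore computable in time polynomial in $K+B$. A smallest derivation realizing a bad triple repeats no triple on a branch. Its height, and hence the depth of its word, is at most the number of triples. ∎

### A.2 Two and Three Components

**Proof of Lemma 3.2.** By induction on $k$, the set $f_{\kappa_0\cdots\kappa_{k-1}}(\emptyset)$ consists of the triples realized at position $0$ by derivations that use only positions below $k$. Every derivation is finite, which gives the first claim. The maps are monotone, so for $\kappa=u^\omega$ the union of these sets is the least fixed point of $f_u$. ∎

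**Proof of Theorem 3.3.** *Membership.* Terms without a lockstep are checked by Lemma 2.3. For a lockstep, (1) gives a clocked grammar of polynomial size with clock $(\#1^a2^b)^\omega$. The nonterminals of the components are never marked.

For a digit $j$, each production contains at most one bracketed nonterminal. A derivation at a position labelled $j$ therefore reaches at most one marked nonterminal, and
$$f_j(v)=f_j(\emptyset)\cup\bigcup_{y\in v}f_j(\{y\}).$$
After adding a constant coordinate, $f_j$ is a Boolean matrix of polynomial dimension $d$. It has at most $2^{d^2}$ distinct powers, so we may guess $a,b\le2^{d^2}$ in binary. Compute the powers by repeated squaring, and iterate $f_\#\circ f_1^a\circ f_2^b$ to its least fixed point.

*Hardness.* Given a 3-CNF formula, let a positive integer encode the assignment in which variable $i$ is true when the $i$-th prime divides it. Every assignment has a code. Take
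$$P_1=\{\iota_Cc_1^hr_1^h:C\text{ a clause},\ h\ge1\},\qquad P_2=\{\iota c_2^hr_2^h:h\ge1\}.$$
The proof requires a prefix $\iota_C\iota$. If the word continues with $c_1^ac_2$ and a later $c_1$ occurs, it also requires that $a$ satisfy $C$. A polynomial-size finite automaton checks this by counting modulo three primes.

The prefix condition excludes every term except $\mathsf{LS}_{(a,b)}(1,2)$. That term is covered exactly when $a$ satisfies all clauses. ∎

**Levelled grammars.** Consider a binary lockstep with speeds $(a,b)$ on finite VPGs. The last case of (1) never occurs, because (L1) takes precedence. Restore VPG form as in A.1. This fuses each $\#$ with the following $1$, turning the schedule into
$$\tau=(\hat1\,1^{a-1}2^b)^\omega.$$
Copy the nonterminals of the arguments to every position of $\tau$. We obtain an infinite VPG $H$ with productions
$$(X,e)\to\epsilon,\qquad(X,e)\to\iota(Y,e),\qquad(X,e)\to c(Y,e+1)r(Z,e).$$
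The productions available at *level* $e$ depend only on $\tau_e$. Thus $H$ is a clocked grammar with clock $\tau$.

**Proof of Lemma 3.4.** Both locksteps are binary. Let the inner one be argument $j_0$ of the outer one, with speed $k$, and let the other argument have speed $k'$. Let $\sigma$ be the outer schedule, and let $e(p)$ count the letters $j_0$ before position $p$.

Apply the lockstep construction, in the form (1), to $H$ and the third component. An item of $H$ *at level $e$* is one of $(X,e)$, $\epsilon$, $\iota(Y,e)$, and $c(Y,e+1)r(Z,e)$. In every reachable $[\gamma;p]$, the item of $H$ is at level $e(p)$. Indeed, its level increases exactly when (1) consumes a letter $j_0$.

We can therefore erase levels inside brackets. Outside brackets, let $X$ at position $p$ stand for $(X,e(p))$, and let a new nonterminal $X^\uparrow$ stand for $(X,e(p)+1)$. The productions of $X$ are those at level $e(p)$, with $(Y,e(p)+1)$ written as $Y^\uparrow$. The nonterminal $X^\uparrow$ rewrites to a marked $X$ if $\sigma_p=j_0$, and to a marked $X^\uparrow$ otherwise. The result is a clocked grammar, independent of all speeds, with clock
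$$\zeta_p=(\sigma_p,\tau_{e(p)}).$$

For fixed $k'$, a deterministic finite transducer produces $\zeta$ from $u_{a,b,k}^\omega$. On each digit it determines the corresponding letter $y$ of $\tau$, by remembering whether an inner round has just begun, and outputs $(j_0,y)$. If a bar precedes the digit, it first outputs

- $(\#,y)(1,y)^{k'}$ when $j_0=2$;
- $(2,y)^{k'}(\#,y)$ when $j_0=1$, omitting $(2,y)^{k'}$ at the first bar.

The speed $k'$ appears only as an exponent of single letters. The powers of the maps $f_\delta$ are eventually periodic, so a computable finite set of values of $k'$ suffices.

For each such value, compose the transducer with a finite automaton that tracks $f_u$ and enters an absorbing state once $f_u(\emptyset)$ contains a bad triple. Let $h$ be the transition morphism of the composition. Let $F$ consist of the transformations whose iterates never take the initial state to an absorbing state. Lemma 3.2 gives the claim. ∎

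**Proof of Lemma 3.5.** Call the two orders together with $\eta$ a *configuration*. There are finitely many configurations on subsets of the given names. With a single name, the exchange is the identity, and the values can be read directly from $\eta$.

Otherwise, let $i$ be last in the top order and $j$ last in the bottom order. We remove a final segment of positions and take the first-return map on the rest. This is again an exchange, with lengths $\lambda'$. There are four cases.

1. If $i=j$, the last interval is fixed pointwise and does not contain $0$. Delete it, recording the class of its length.
2. If $i\ne j$ and $\lambda_i>\lambda_j$, put $\lambda_i'=\lambda_i-\lambda_j$ and move $j$ just after $i$ in the bottom order. The new point $(j,x)$ stands for the old path $(j,x),(i,\lambda_i'+x)$.
3. If $i\ne j$ and $\lambda_i<\lambda_j$, put $\lambda_j'=\lambda_j-\lambda_i$ and move $i$ just after $j$ in the top order. The new point $(i,x)$ stands for the old path $(j,\lambda_j'+x),(i,x)$.
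4. If $i\ne j$ and $\lambda_i=\lambda_j$, delete $i$ and move $j$ to its place in the bottom order. The new point $(j,x)$ stands for the old path $(j,x),(i,x)$.

All other lengths are unchanged, and all other points stand for themselves.

In each case, the old lengths and offsets are sums of new lengths and offsets, apart from the length recorded in case 1. A new type thus determines the types along the path it stands for. Let $\eta'$ map it to the product of their labels. Then the old and new itineraries have the same value, and the new configuration depends only on the old one, the case, and the recorded class.

We have defined a computable finite graph of configurations. Any length vector follows a path to a one-name configuration, because the total length decreases. Conversely, along any edge, *every* positive vector $\lambda'$ arises from a positive vector $\lambda$ in the corresponding case. The required set is therefore the union of the value sets of the reachable one-name configurations. ∎

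**Proof of Proposition 3.6.** Put $\ell=a+b$. Take intervals $A,B,C$ of lengths $a,b,k$, with top order $A,B,C$ and bottom order $C,A,B$. This exchange sends $x$ to $x+k$ if $x<\ell$, and to $x-\ell$ otherwise.

Let $x_0=0,x_1,\dots$ be the orbit of $0$. Just before separator $j$ of $u_{a,b,k}^\omega$, the number $x_j$ is the offset of the next bar from the start of the current inner round. So separator $j$ is a bar if $x_j<\ell$, and is $\bullet$ otherwise. The orbit first returns to $0$ at the end of $u_{a,b,k}$.

The digits between separators $j$ and $j+1$ are as follows.

| | $x_{j+1}\in A$ | $x_{j+1}\in B$ | $x_{j+1}\in C$ |
|---|---|---|---|
| $x_j\in A$ | $1^k$ | $1^{a-x_j}2^{x_{j+1}-a}$ | $1^{a-x_j}2^b$ |
| $x_j\in B$ | impossible | $2^k$ | $2^{\ell-x_j}$ |
| $x_j\in C$ | $1^{x_{j+1}}$ | $1^a2^{x_{j+1}-a}$ | $1^a2^b$ |

Each exponent is a length, an offset, or an offset plus one. Choose the congruence so that congruent exponents give equal powers of $h(1)$ and of $h(2)$. The image under $h$ of each piece then depends only on two consecutive types.

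A finite automaton can now compute $h(u_{a,b,k})$ from the itinerary, by remembering the first type, the latest type, and the product so far. Apply Lemma 3.5 to its transition monoid. ∎

**Proof of Theorem 3.7.** Consider each shape in turn. Lemma 2.3 handles shapes with no lockstep. Lemma 3.4 and Proposition 3.6 handle those with two.

If there is one lockstep and it is the root, its arguments have finite VPGs, and (1) gives a clocked grammar. If it is not the root, it is binary. Apply the construction for $;$ or $\oplus$ to its levelled grammar and the third component, whose nonterminals neither read nor advance the clock. This again gives a clocked grammar.

In both cases the speeds enter the period of the clock only as exponents of single letters. By Lemma 3.2, a computable finite set of speeds suffices. ∎

### A.3 Four Components

**Proof of Lemma 4.1.** By [17], it is undecidable whether a conjunction of equations $x=1$, $x+y=z$, and $xy=z$ has a solution in positive integers. Put $Q(x)=x(x+1)$. Since $Q(x+y)=Q(x)+Q(y)+2xy$, we can replace products by equations $y=Q(x)$. With fresh variables $N,\hat N$, replace each of these by
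$$x\mid y,\qquad x+1\mid y,\qquad y<N-x,\qquad N-x\mid\hat N-y.$$
Auxiliary positive variables express the differences and inequalities, and make summands distinct.

Assume $\hat N=Q(N)$. The first three conditions give $Q(x)\le y<N-x$. The last gives $y\equiv Q(N)\equiv Q(x)\pmod{N-x}$. Hence $y=Q(x)$. Conversely, any solution of the original equations satisfies these conditions for all large $N$. ∎

**Proof of Proposition 4.2.**

*Step 1: a hierarchy of gaps.* Put $\alpha_1=\alpha$. While $\alpha_i>0$, define
$$g_i=\lceil1/\alpha_i\rceil\ge2,\qquad\alpha_{i+1}=g_i-1/\alpha_i\in[0,1),\qquad q_i=g_iq_{i-1}-q_{i-2},$$
with $q_{-1}=0$ and $q_0=1$. Consecutive $q_i$ are coprime.

A *gap* of a set is an interval between consecutive elements. Let $S_0=\mathbb N$. Call the $j$-th gap of $S_i$ *marked* if $\mu_{\alpha_{i+1}}(j)=1$. Let $S_{i+1}$ consist of $0$ and the right endpoints of the marked gaps of $S_i$. The first gap is never marked, and $S_{i+1}=\{0\}$ exactly when $\alpha_{i+1}=0$.

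For $\alpha_i>0$, the ones of $\mu_{\alpha_i}$ occur at the positions $\lceil j/\alpha_i\rceil=jg_i-\lfloor j\alpha_{i+1}\rfloor$. So the $j$-th gap of $S_i$ consists of $g_i-\mu_{\alpha_{i+1}}(j)$ gaps of $S_{i-1}$, of which only the last is marked. By induction, unmarked gaps of $S_i$ have length $q_i$, and marked gaps have length $q_i-q_{i-1}$.

Each $S_i$ is MSO-definable from $\mu_\alpha$, by a formula independent of $\alpha$. The set $S_1$ is read off the word. For $i\ge1$, a gap of $S_i$ is marked exactly when its number of $S_{i-1}$-gaps differs in parity from that of the first gap.

Fix $L$ as in Step 3. The sentence $\varphi$ first asserts, for both slopes, that $S_i\ne\{0\}$ and $g_i\ge3$ for $1\le i\le L+1$. This gives two facts.

- **(F1)** For $i\le L$, the least positive element of $S_{i+1}$ is $q_{i+1}$, and $S_i\cap[0,q_{i+1})=\{lq_i:0\le l<g_{i+1}\}$.
- **(F2)** If $x\in S_i$ and $j<i\le L+1$, then the successor of $x$ in $S_j$ is $x+q_j$.

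For (F2), note that $x\in S_{j+1}$, and each gap of $S_{j+1}$ begins with an unmarked gap of $S_j$.

*Step 2: definable arithmetic.* Use primes for $\alpha'$, and put $d_i=q_i'-q_i$. By (F2), a sum of $q_i$ with distinct indices in $\{0,\dots,L\}$ is a definable position: take successors in decreasing order of index. We can therefore express $d_i>0$, $d_i=1$, and $\sum_{i\in J}d_i=0$ for any fixed set $J$. For $i\ge3$, we can also express $d_i=q_1$ and $d_i=q_2+1$.

For $j<i\le L$, let $\mathrm{div}(i,j)$ assert that there are $x\in S_i\cap(0,q_{i+1})$ and $x'\in S_i'\cap(0,q_{i+1}')$ such that:

- the sets $S_i\cap(0,x]$ and $S_i'\cap(0,x']$ are disjoint and alternate, starting with the first and ending with the second;
- the successor of $x$ in $S_j$ equals the successor of $x'$ in $S_j'$.

By (F1), alternation forces $x=lq_i$ and $x'=lq_i'$ with the same $l\ge1$. By (F2), the second condition then says $ld_i+d_j=0$. Conversely, if $ld_i+d_j=0$, then $\mathrm{div}(i,j)$ holds provided that
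$$d_i>0,\qquad ld_i<q_i,\qquad1\le l<\min(g_{i+1},g_{i+1}').\tag{3}$$
Indeed, these bounds give $yq_i<yq_i'<(y+1)q_i$ for $1\le y\le l$.

To obtain a product, $\varphi$ asserts that $d_1=1$, that $q_2+1\in S_1'$, that $q_2+1<q_2'$, and that $S_1\cap S_1'\cap(0,q_2)=\emptyset$. Then $q_2+1=g_2q_1$ is a multiple of $q_1+1$, so $q_1+1$ divides $g_2$. If $g_2>q_1+1$, then $q_1(q_1+1)$ is a common element below $q_2$. Hence
$$q_2+1=q_1(q_1+1).\tag{4}$$
Conversely, these assertions follow from $d_1=1$, equation (4), and $q_2+1<q_2'$.

*Step 3: the system.* Assign two indices $x^-,x^+$ to each variable $x$, using each of $3,\dots,L$ once and placing all minus indices before all plus indices. Add to $\varphi$ the assertions
$$d_{x^+}>0,\qquad d_{x^+}+d_{x^-}=0,\qquad d_{N^+}=q_1,\qquad d_{\hat N^+}=q_2+1.$$
Translate the atoms $x=1$, $x=y$, $x+y=z$, and $x\mid y$ as
$$d_{x^+}=1,\qquad d_{x^+}+d_{y^-}=0,\qquad d_{x^+}+d_{y^+}+d_{z^-}=0,\qquad\mathrm{div}(x^+,y^-).$$
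If $\varphi$ holds, then $x:=d_{x^+}$ solves the system, by (4) and $q_1=g_1\ge3$. This proves claim 1.

*Step 4: constructing slopes.* Take a solution with maximum value $D\ge3$. It prescribes nonzero values $d_3,\dots,d_L$. Put
$$g_1=N,\qquad g_1'=g_2=N+1,\qquad g_2'=N(N+1)-1.$$
Then $d_1=1$, equation (4) holds, and $q_2'=(N+1)q_2-1$. So $q_2'$ exceeds $q_2+1$ and is coprime to $q_2$.

For $3\le i\le L$, assume $\gcd(q_{i-1},q_{i-1}')=1$. By the Chinese remainder theorem, there are arbitrarily large $q_i$ with
$$q_i\equiv-q_{i-2}\pmod{q_{i-1}},\qquad q_i+d_i\equiv-q_{i-2}'\pmod{q_{i-1}'},$$
and with $q_i\equiv1$ modulo every prime that divides $d_i$ but not $q_{i-1}q_{i-1}'$. Put $q_i'=q_i+d_i$. The congruences define integers $g_i,g_i'$. Choose $q_i$ so that $q_i,g_i,g_i'>D$.

A common prime factor of $q_i$ and $q_i'$ would divide $d_i$. It could not divide $q_{i-1}$ or $q_{i-1}'$, since consecutive denominators are coprime. But then $q_i\equiv1$ modulo this prime, a contradiction. So coprimality is maintained.

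Finally, take $g_{L+1}=g_{L+1}'=D+1$ and $\alpha_{L+2}=\alpha_{L+2}'=0$. Recover the slopes from $\alpha_i=1/(g_i-\alpha_{i+1})$ and its primed version. They are rational and lie in $(0,1/2)$. The bounds (3) hold for every divisibility atom, so $\varphi$ holds. ∎

**Proof of Theorem 4.3.** Deleting a leaf whose component is $\{\epsilon\}$ does not change a reduction, so it suffices to treat $n=4$. Given a system, take $\varphi$ from Proposition 4.2.

The *call word* of a run is its sequence of call indices. Its *live prefix* is the longest prefix after which all four digits still occur. Split the live prefix into maximal blocks over $\{1,2\}$ and over $\{3,4\}$. A *round* is a $\{1,2\}$-block followed by a $\{3,4\}$-block, provided the live prefix continues after them. Its *code* is the pair of bits recording whether it contains $2$ and whether it contains $4$.

Let $\Pi$ check the following conditions.

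- **(C1)** The run begins with $\iota_1\iota_2\iota_3\iota_4$.
- **(C2)** The live prefix is a prefix of a word in $1^+3^+1\{1,2,3,4\}^*$.
- **(C3)** If the call word has exactly one $3$, then $4$ follows it immediately.
- **(C4)** The projections of the live prefix to $\{1,2\}$ and $\{3,4\}$ avoid $22$ and $44$.
- **(C5)** Whenever the two blocks of round $j$ end in $2$ and $4$, the word $u$ of the first $j$ codes satisfies $u^\omega\models\varphi$.

By Büchi's theorem [6], $\varphi$ translates effectively into a Büchi automaton. Whether that automaton accepts $u^\omega$ depends only on which pairs of states $u$ connects, with and without visiting an accepting state. So $\{u:u^\omega\models\varphi\}$ is effectively regular, and $\Pi$ can be built as a finite automaton.

For a term $T$ containing only locksteps, define an infinite word $w_T$. A leaf $i$ gives $i^\omega$. A node repeatedly takes the next $s_j$ letters from child $j$, for $j=1,\dots,m$. By induction on $T$, each output lists the internals in leaf order, then the calls, then the returns. Its call word agrees with $w_T$ through the first position at which some component makes its last call. Hence all live prefixes are prefixes of $w_T$, and arbitrarily long ones occur.

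*Suppose the system is solvable.* Write the slopes from Proposition 4.2 as $\alpha=k/(a+1)$ and $\alpha'=k'/(a'+1)$, with $k,k'\ge2$. Take the term (2). Conditions (C1) and (C4) are immediate. Condition (C2) holds because both slopes are below $1/2$, and (C3) holds because $k'\ge2$.

Round $j$ has code $(\mu_\alpha(j),\mu_{\alpha'}(j))$. Its blocks end in $2$ and $4$ exactly when $j\alpha$ and $j\alpha'$ are integers. In that case $u^\omega=\mu_\alpha\otimes\mu_{\alpha'}$, so (C5) holds. The term is covered.

*Suppose some term $T$ is covered.* A node $;$ or $\oplus$ would place a call of its left argument before an internal of its right argument. So (C1) forces $T$ to contain only locksteps, with leaves in the order $1,2,3,4$. Since $w_T$ contains every digit, (C2) shows that it begins with a word in $1^+3^+1$.

Consider the lowest node above both $2$ and $3$. The child containing $2$ is served before the child containing $3$, and it begins with its leftmost leaf. As the first $3$ precedes the first $2$, that child must be $\mathsf{LS}(1,2)$. Three shapes remain.

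- In $\mathsf{LS}(\mathsf{LS}(1,2),3,4)$, the first block of $3$s is followed by $4$, contradicting (C2).
- In $\mathsf{LS}(\mathsf{LS}(\mathsf{LS}(1,2),3),4)$, condition (C2) forces the root's first turn to extend past the first $3$. If component 3 makes one call and the others make many, that $3$ is followed by $1$ or $2$, contradicting (C3).
- In $\mathsf{LS}(\mathsf{LS}(1,2),\mathsf{LS}(3,4))$, condition (C4) forces components 2 and 4 to have speed $1$.

So $T$ has the form (2), and (C2) gives $k\le a$ and $k'\le a'$. Apply (C5) to round $(a+1)(a'+1)$ of a sufficiently deep run. It gives
$$\mu_{k/(a+1)}\otimes\mu_{k'/(a'+1)}\models\varphi.$$
The system is therefore solvable, and Lemma 4.1 completes the proof. ∎

**Proof of Proposition 4.4.** Give each letter its own counter, which that letter increments. Counters are passed into calls and out of returns. Give component 1 a read-only variable $y$, passed in the same way, that ranges over the states of the finite automaton $\Pi$.

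Let $A_q$ assert that some word with the current letter counts leads from $y$ to $q$. By Parikh's theorem [18], this is a Presburger formula. If a letter $\ell$ leads from $q$ to $q'$, then $\{A_q\}\,\ell\,\{A_{q'}\}$ is valid. The valuation with $y=q$ and zero counters shows the converse.

The precondition sets $y$ to the initial state and all counters to zero. The postcondition is the disjunction of the $A_q$ over accepting $q$. The same valuations show that the precondition implies $A_q$ exactly for initial $q$, and that $A_q$ implies the postcondition exactly for accepting $q$.

Every tuple of runs has an accepted interleaving: list the internals in order, use the call word $1^{h_1}2^{h_2}3^{h_3}4^{h_4}$, and then return. Hence the specification is true. ∎

### A.4 Infinite Speeds

**Proof of Lemma 5.1.** The depth of an interleaving of well-matched words is at least the depth of each of them. So every argument arising in $T'(x)$ has depth at most $D$. By induction on the shape, it suffices to compare one lockstep on equal arguments.

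Evaluate it with both speed vectors, with counters $t$ and $\tilde t$. We maintain, for each $j$, that
$$t_j=\tilde t_j\qquad\text{or}\qquad\min(t_j,\tilde t_j)\ge\mathrm{depth}(x_j).$$
This holds initially, as both vectors are zero. If $x_j$ starts with a call, the invariant implies that $t_j>0$ exactly when $\tilde t_j>0$. Both evaluations thus apply the same rule.

Rule (L2) changes neither counters nor depths. Rule (L3) decrements both counters and lowers the depth of the selected argument by at least one. Rule (L4) resets the counters to zero or to the speeds, which are equal or both at least $D$. The invariant is preserved, and the outputs coincide. ∎

**Proof of Theorem 5.2.** Take $\pi$ from Lemma 2.3, enlarged so that it is increasing and $\pi(y)>y$. Put
$$B_0=1,\qquad B_{i+1}=\pi(K+B_i),\qquad\pi^*(K)=B_{2n-2}.$$
For fixed $n$, the function $\pi^*$ is a polynomial.

Let $T$ be covered. It has at most $2n-2$ speeds, so for some $0\le i\le2n-2$, none lies in $(B_i,B_{i+1}]$. Put $T'=T^{B_i}$. Corresponding speeds of $T$ and $T'$ are equal or both greater than $B_{i+1}$.

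Suppose $T'$ is not covered. Its finite speeds are at most $B_i$, so by Lemma 2.3, $\Pi$ rejects some $T'(x)$ of depth at most $B_{i+1}$. Lemma 5.1 gives $T(x)=T'(x)$, contradicting the coverage of $T$.

It therefore suffices to try all terms with speeds in $\{1,\dots,\pi^*(K),\omega\}$. There are polynomially many, and Lemma 2.3 checks each in polynomial time. ∎
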